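# TRADING OBSERVATIONS FOR LINEAR PROGRAMS IN PENALIZED QUANTILE REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** The LASSO solves one convex program, the adaptive-LASSO solves two, and the Difference Convex Algorithm (DCA) for the SCAD penalty solves a sequence of them. The later programs are usually credited with removing bias once the sample size $n$ has reached the order $s\log d$, where $s$ of the $d$ predictors are relevant. We show that they can also replace observations, and we find the rate of exchange. Under Gaussian designs, every $k$-stage procedure in a broad class needs $nk\gtrsim s\log d$. For independent predictors in ultra-high dimension and large coefficients of widely varying size, the sharp threshold is $n=2s\log d/k$. The DCA for median regression comes within a factor $\pi/2$ of it. For correlated predictors and errors with no moments, a rescaled DCA returns exactly the oracle quantile regression estimator after $O(s\log d/n+\log n)$ linear programs. This holds even when $s/n$ is any fixed fraction below one, provided the coefficients are spread out enough.

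**Key words and phrases:** Adaptive-LASSO, DCA, oracle, quantile regression, sample size, SCAD, variable selection.

## 1. Introduction

Quantile regression (Koenker and Bassett, 1978) describes how predictors act on a chosen part of the response distribution, and it needs no moment assumptions on the errors. When candidate predictors are numerous, a penalty is added to select among them. The usual choices are the LASSO (Tibshirani, 1996), the adaptive-LASSO (Zou, 2006) and the SCAD (Fan and Li, 2001).

Wu and Liu (2009) established the oracle properties of the last two for quantile regression in fixed dimension. They computed the SCAD estimator by the DCA, which solves one linear program per iteration. For $d>n$, they proposed adaptive-LASSO weights based on a ridge fit. Their three methods thus use one, two and many convex programs. This raises a basic question: what can many programs achieve that one or two cannot?

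The established answer concerns bias. Wang, Wu and Li (2012) showed that the oracle estimator is a local minimizer in high dimension. Fan, Xue and Zou (2014) reached it from a LASSO start when the coefficients exceed the order $\sqrt{s\log d/n}$. Tan, Wang and Zhou (2022) lowered this to $\sqrt{\log d/n}$ by smoothing the loss, with exact equality to their oracle under conditions that include $s^2\log d\lesssim n$. Zhang (2013) treated multi-stage least squares. In all of this work the sample is already large enough for the LASSO to estimate well.

For smaller samples, Wainwright (2009) proved that the LASSO fails to select correctly below $n=2s\log(d-s)$, and Celentano and Montanari (2022) found barriers for general convex penalties. Khajehnejad, Xu, Avestimehr and Hassibi (2015) showed that a second, reweighted program improves the noiseless threshold for certain coefficient distributions. The closest positive results come from information theory. Fletcher, Rangan and Goyal (2009) and Joseph and Barron (2014) showed that successive cancellation benefits greatly from unequal coefficients. They use independent Gaussian predictors, Gaussian errors and a prescribed allocation of magnitudes. The idea of finding large coefficients first, and the quantity $N$ in (3.2), come from that work.

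In this work we determine how the number of convex programs trades against the sample size.

- Each program can uncover, on average, only $O(n/\log d)$ relevant variables, however its loss and tuning are chosen (Theorem 1).
- The DCA uncovers variables at this rate with a single value of its tuning parameter. This leads to the sharp threshold $2s\log d/k$ (Theorem 2 and Corollary 1).
- With a rescaling step, the DCA ends exactly at the unsmoothed oracle estimator for every well-conditioned Gaussian design, with $s$ allowed to be proportional to $n$ (Theorem 3).

The last result needs a new curvature bound for the check loss, since the usual quadratic approximation is unavailable when a fixed fraction of the residuals vanish.

Section 2 introduces the procedures and Section 3 states the results. Section 4 gives the computational details, and Section 5 discusses limitations. All proofs are in the Supplement.

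## 2. Penalized linear quantile regression

Let $y\in\mathbb R^n$ be the response. Let $X$ be the $n\times d$ design matrix, with rows $x_i^T$ and columns $X_j$. The check function is $\rho_\tau(r)=r\{\tau-I(r<0)\}$, and $\|\cdot\|$ is the Euclidean norm. If $S$ is the set of relevant variables, an *oracle estimator* is a minimizer of $\sum_i\rho_\tau(y_i-x_i^Tb)$ over vectors supported in $S$.

### 2.1 SCAD

Fix $a>2$. The SCAD penalty equals $\lambda|x|$ minus a convex function with derivative

$$u_\lambda(x)=\operatorname{sign}(x)\min\Big\{\lambda,\frac{(|x|-\lambda)_+}{a-1}\Big\}.$$

The DCA of Wu and Liu (2009) linearizes the subtracted function:

$$b^{(t+1)}\in\arg\min_b\ \frac1n\sum_{i=1}^n\rho_\tau(y_i-x_i^Tb)+\sum_{j=1}^d\big(\lambda|b_j|-u_j^{(t)}b_j\big),\qquad u^{(t)}_j=u_\lambda(b_j^{(t)}).\tag{2.1}$$

We start at $b^{(0)}=0$ and break ties as in Section 4.1.

The *rescaled DCA* instead uses $u_j^{(t)}=u_\lambda(b_j^{(t)}/\hat\sigma_t)$. Here $\hat\sigma_t$ is the $\lceil\zeta n\rceil$-th largest absolute residual at $b^{(t)}$, for a fixed $\zeta\in(0,1)$. Updating a scale along the iterations is in the spirit of Sun and Zhang (2012).

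### 2.2 Adaptive-LASSO and other multi-stage procedures

Consider estimates $b^{(1)},\dots,b^{(k)}$. Variable $j$ is *shortlisted* at stage $t$ if $b_j^{(t)}\ne0$ and at most $n$ indices $i$ satisfy $|b_i^{(t)}|\ge|b_j^{(t)}|$. Thus at most $n$ variables are shortlisted per stage. Let $O_t$ be the set of variables shortlisted before stage $t$.

We speak of a *$k$-stage procedure* if each $b^{(t)}$ attains the finite minimum of

$$\ell_t(y-Xb)+G_t(b_{O_t})+\sum_{j\notin O_t}g_{tj}(|b_j|),\tag{2.2}$$

where the following hold.

**(P1)** The loss $\ell_t:\mathbb R^n\to\mathbb R$ is convex, and $G_t$ is arbitrary. Each $g_{tj}:[0,\infty)\to[0,\infty]$ is convex and vanishes exactly at zero.

**(P2)** If $i,j\notin O_t$ and $|b_i^{(r)}|\ge|b_j^{(r)}|$ for all $1\le r<t$, then $g_{tj}$ is the sum of $g_{ti}$ and a nondecreasing function.

Condition (P2) says that a variable that has always looked weaker is penalized at least as heavily. Subject to these conditions, all the functions may depend on the data in any way. Section 4 shows that the usual methods belong to this class.

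A procedure *recovers* $S$ if $\min_{j\in S}|b_j^{(k)}|>\max_{j\notin S}|b_j^{(k)}|$. This covers exact selection, and also selection after ideal thresholding.

## 3. Asymptotic properties

The data follow the model

$$y_i=x_i^T\beta+\epsilon_i,\qquad i=1,\dots,n.\tag{3.1}$$

Label the variables so that $S=\{1,\dots,s\}$ and $|\beta_1|\ge\dots\ge|\beta_s|>0$. The quantities $d,s,k,\beta$ and $\Sigma$ may vary with $n$, subject to $1\le s\le n\le d$. We impose two conditions.

**(i)** The errors are i.i.d. and independent of $X$. Their fixed law has $\tau$-th quantile zero and a continuous positive density near zero.

**(ii)** The $x_i$ are i.i.d. $N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$ for a fixed $\kappa$.

The coefficients enter our bounds through

$$N=\max_{1\le l\le s}\frac{1+\sum_{j\ge l}\beta_j^2}{\beta_l^2}.\tag{3.2}$$

This compares each coefficient with the noise and the smaller coefficients. It is at most $s+\beta_s^{-2}$, and it can be far smaller. For example,

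$$|\beta_j|=|\beta_s|e^{(s-j)/M}\quad\text{gives}\quad N\le1+M/2+\beta_s^{-2}.\tag{3.3}$$

### 3.1 A limit on multi-stage procedures

**Theorem 1 (Lower bound).** *Assume Condition (ii) and $\liminf\log d/\log n>1$. With probability tending to one, the following hold simultaneously for all $k$ and all $k$-stage procedures.*

*(a) At most $Ckn/\log d$ variables of $S$ are ever shortlisted, where $C$ is a constant. In particular, recovery of $S$ requires $nk\ge s\log d/C$.*

*(b) Let $\Sigma=I$ and fix $\eta>0$. There is $c_\eta>0$ such that, for $k\le c_\eta\log(d/n)$, the number of variables of $S$ ever shortlisted is at most*

$$(1+\eta)\,\frac{k(\sqrt n+\sqrt s)^2}{2\log(d/n)}.$$

The theorem holds for every $\beta$ and every error law, including noiseless data.

### 3.2 SCAD penalty

Put $\bar\tau=\max(\tau,1-\tau)$.

**Theorem 2 (Oracle in $k+1$ programs).** *Assume Conditions (i) and (ii) with $\Sigma=I$, $s=o(n)$ and $k\le\log d=o(n)$. For each $\eta\in(0,1)$ there is a constant $C_0$ such that the following hold if $|\beta_s|\ge C_0$.*

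*(a) Let $\lambda=(1+\eta)\bar\tau\sqrt{2\log d/n}$, and suppose that*

$$n\ge(1+\eta)^3\,4\pi\bar\tau^2\Big(\frac sk+N\Big)\log d.\tag{3.4}$$

*Then, with probability tending to one, the DCA iterate $b^{(k)}$ has support $S$, and $b^{(t)}$ is an oracle estimator for every $t>k$.*

*(b) Suppose $E\epsilon_1^2<\infty$, and use the loss $n^{-1/2}\|y-Xb\|$ in (2.1) and in the oracle. Then (a) holds with $\lambda=(1+\eta)\sqrt{2\log d/n}$ and with $2$ in place of $4\pi\bar\tau^2$.*

The loss in (b) is that of Belloni, Chernozhukov and Wang (2011). It shows that the constant in Theorem 1(b) cannot be improved.

**Corollary 1 (Sharp threshold).** *Assume Conditions (i) and (ii) with $\Sigma=I$, $\log n=o(\log d)$, $k=o(\log d)$, $N=o(s/k)$ and $|\beta_s|\to\infty$. Fix $\eta\in(0,1)$ and put*

$$n^*=\frac{2s\log d}{k}.$$

*Each of the following holds with probability tending to one.*

1. *If $n\le(1-\eta)n^*$, no $k$-stage procedure recovers $S$.*
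2. *If $n\ge(1+\eta)n^*$ and $E\epsilon_1^2<\infty$, the procedure in Theorem 2(b), with suitable $\lambda$, recovers $S$ in $k$ stages.*
3. *If $\tau=1/2$ and $n\ge(1+\eta)(\pi/2)n^*$, so does the DCA (2.1), with no moment condition.*

**Remark 1.** For fixed $k$, example (3.3) satisfies $N=o(s/k)$ whenever $s\to\infty$, $|\beta_s|\ge1$ and $|\beta_1/\beta_s|\to\infty$, however slowly. There is also a gain for equally spaced coefficients $|\beta_j|=C_0(s+1-j)$, where $N=s/3+O(1)$. For large $k$, the median DCA then needs about $(\pi/3)s\log d$ observations. A single stage needs $2s\log(d/n)$.

**Remark 2.** The score of the check loss is bounded, so the level of $\lambda$ that excludes noise variables does not depend on the residual size (Belloni and Chernozhukov, 2011). This is why one $\lambda$ serves every iteration, even while most of the signal remains unfitted.

### 3.3 Correlated predictors and proportional sparsity

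We now allow correlated predictors, weak coefficients, and $s$ proportional to $n$.

**Theorem 3 (Oracle).** *Assume Conditions (i) and (ii). Fix $0<\zeta<\eta<1$ and let $s\le(1-\eta)n$. There is $A_0$ such that, for each fixed $A\ge A_0$, there is $C_A$ with the following property. Suppose $\lambda=A\sqrt{\log d/n}$ and*

$$n\ge C_AN\log d.\tag{3.5}$$

*Then, with probability tending to one, the rescaled DCA iterate $b^{(t)}$ is an oracle estimator with support $S$ for every*

$$t\ge C_A\frac{s\log d}{n}+\log_2n+2.$$

**Corollary 2.** *Under the assumptions of Theorems 1 and 3, suppose $s\log d\ge cn\log n$ for a fixed $c>0$. Then, with probability tending to one, the least number of stages in which $S$ can be recovered has order $s\log d/n$, and the rescaled DCA attains this order.*

**Remark 3.** The oracle itself needs $n\ge s$. With Gaussian errors and $\Sigma=I$, Fano's inequality shows that locating the smallest coefficient requires $n\gtrsim\beta_s^{-2}\log(d-s)$, even if all other coefficients are known. Hence (3.5) is optimal in order among all methods whenever $N\asymp\beta_s^{-2}$. This is the case in (3.3) with $M=\beta_s^{-2}\ge1$.

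## 4. Algorithms

### 4.1 SCAD

Write $b=b^+-b^-$. Problem (2.1) is the linear program

$$\min\ \frac1n\sum_i\{\tau r_i^++(1-\tau)r_i^-\}+\sum_j\{(\lambda-u_j)b_j^++(\lambda+u_j)b_j^-\}\tag{4.1}$$

subject to $X(b^+-b^-)+r^+-r^-=y$, with all variables nonnegative. Its costs are nonnegative, so the minimum is attained.

**Algorithm 1: DCA and rescaled DCA**

1. Set $b^{(0)}=0$.
2. Set $\hat\sigma_t=1$ for the DCA. For the rescaled DCA, compute $\hat\sigma_t$ from the residuals, replacing a zero value by one.
3. Solve (4.1) with $u_j=u_\lambda(b_j^{(t)}/\hat\sigma_t)$ to get $b^{(t+1)}$, and return to Step 2.

Among several minimizers we take a sparsest one, by a fixed measurable rule that depends only on the solution set. Its columns are linearly independent. Otherwise, moving along a null vector would keep the loss fixed and change the penalty linearly. By optimality the penalty would stay constant, and we could move until a coordinate vanished.

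Each iterate therefore has at most $n$ nonzero entries, all shortlisted. Every variable outside $O_t$ receives the penalty $\lambda|b_j|$. So both versions of Algorithm 1 are multi-stage procedures in the sense of Section 2.2.

### 4.2 Adaptive-LASSO and local approximations

The adaptive-LASSO with a ridge or LASSO initial fit is a two-stage procedure, because its weights decrease with $|b_j^{(1)}|$. The local linear approximation (Zou and Li, 2008) and the local quadratic approximations (Fan and Li, 2001; Hunter and Li, 2005) also use decreasing weights. Started from either fit, they satisfy (P1) and (P2) as long as at most $n$ coefficients are left unpenalized at each stage. Theorem 1 applies to all of them.

## 5. Discussion

We have shown that observations and convex programs can be exchanged according to $nk\asymp s\log d$, down to a sample size of order $s+N\log d$. In particular, the adaptive-LASSO can fail to recover the model where the DCA returns the oracle estimator, although their fixed-dimension theories agree.

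The gain requires coefficients of unequal size, since $N\ge s$ when all are equal. We do not claim that the term $N\log d$ is necessary for every $\beta$. The upper bounds assume centered Gaussian predictors, no intercept and i.i.d. errors. We have not determined whether the rescaling in Theorem 3 can be dropped.

## Supplement

Throughout, $n$ is large. Positive constants $c,C$ depend only on the fixed quantities in the relevant statement, and never on $A$. Write

$$L(\delta)=\frac1n\sum_i\rho_\tau(\epsilon_i-x_i^T\delta),\qquad L^o=\min_{\operatorname{supp}\delta\subset S}L(\delta),\qquad\omega=\sqrt{\frac{\log d}n}.$$

Let $S_l=\{1,\dots,l\}$, and let $\bar\Phi$ be the standard normal upper tail.

We use Gaussian concentration and the symmetrization and contraction inequalities without further comment. We also use three facts.

**(G1)** For an $n_1\times n_2$ standard Gaussian matrix, $P(s_{\max}>\sqrt{n_1}+\sqrt{n_2}+x)\le e^{-x^2/2}$. If $n_2\ge2$, $n_1-n_2\ge4$ and $x\ge1$, then

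$$P\Big(s_{\min}\le\frac{n_1-n_2+1}{ex\sqrt{n_1}}\Big)\le x^{-(n_1-n_2+1)}$$

(Halko, Martinsson and Tropp, 2011, Proposition 10.4).

**(G2)** For a standard Gaussian vector $Z$ and fixed vectors $w,w'$, the Cauchy–Schwarz inequality gives

$$P(Z+w\in H)^2\le e^{\|w-w'\|^2}P(Z+w'\in H).$$

**(G3)** Let $W,g,g'$ be independent and standard Gaussian. Let $\psi$ be continuous, and let $x,v$ range over compact sets. Then

$$P\Big(\min_x\max_v\{v^TWx+\psi(x,v)\}<0\Big)\le2P\Big(\min_x\max_v\{\|x\|v^Tg+\|v\|x^Tg'+\psi(x,v)\}\le0\Big).$$

This is Gordon's comparison in the form of Thrampoulidis, Oymak and Hassibi (2015, Theorem 3).

### The lower bound

The first lemma uses the pigeonhole bound for Bohr sets (Tao and Vu, 2006, Section 4.4).

**Lemma 1.** *Let $\alpha>0$ and $M=\lceil2(1+\alpha)/\alpha\rceil$. For nonzero $v_1,\dots,v_k\in\mathbb R^n$, any $z\in\mathbb R^n$, and $Z\sim N(0,I)$,*

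$$P(|Z^Tv_r|>|z^Tv_r|\text{ for all }r)\ge M^{-k}\,\bar\Phi\{(1+\alpha)\|z\|\}.$$

*Proof of Lemma 1.* Constraints with $z^Tv_r=0$ hold almost surely. Discard them, and scale the others so that $z^Tv_r=1$. We may assume $z\neq0$.

Write $Z=Rz+\xi$, where $\xi\perp z$ is independent of $R$. The event $R\ge1+\alpha$ has probability $\bar\Phi\{(1+\alpha)\|z\|\}$. Condition on such an $R$, and divide the circle $\mathbb R/2R\mathbb Z$ into $M$ half-open arcs of length $2R/M\le R-1$.

Represent $\xi$ as $\xi_1-\xi_2$ with i.i.d. Gaussian $\xi_1,\xi_2$. By Cauchy–Schwarz, with probability at least $M^{-k}$, the numbers $\xi_1^Tv_r$ and $\xi_2^Tv_r$ share an arc for every $r$. Then $\xi^Tv_r$ is at distance less than $R-1$ from $2R\mathbb Z$, so $|Z^Tv_r|=|R+\xi^Tv_r|>1$. □

*Proof of Theorem 1.* Put $\Lambda=\log(d/n)$, which has order $\log d$. Let $k_0=\lfloor c\Lambda\rfloor$ for a small $c$. Part (a) is trivial for $k>k_0$ because $s\le n$, so assume $k\le k_0$.

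*Step 1: comparing two variables.* Fix $b_{O_t}$ at its optimal value in (2.2). The optimality condition gives $v_t\in\partial\ell_t(y-Xb^{(t)})$ such that, for each $j\notin O_t$, the number $a_j=|b_j^{(t)}|$ maximizes $|X_j^Tv_t|x-g_{tj}(x)$ over $x\ge0$.

If $i,j$ are as in (P2) and $a_j>a_i$, then

$$|X_j^Tv_t|(a_j-a_i)\ge g_{tj}(a_j)-g_{tj}(a_i)\ge g_{ti}(a_j)-g_{ti}(a_i)\ge|X_i^Tv_t|(a_j-a_i).$$

The second expression is positive by (P1). Hence, for such $i,j$,

$$v_t=0\ \text{ or }\ |X_i^Tv_t|>|X_j^Tv_t|\quad\Longrightarrow\quad|b_i^{(t)}|\ge|b_j^{(t)}|.\tag{S.1}$$

*Step 2: expected counts.* Consider the sets

$$H=\{x:|x^Tv_r|>|z^Tv_r|\text{ for all }r\},\qquad\|z\|\le T,\tag{S.2}$$

defined by at most $k_0$ nonzero vectors $v_r$. Let $\nu(H)$ count the columns $X_i$, $i\notin S$, that lie in $H$.

For (b), fix a small $\alpha>0$ and take $T^2=2(1-\alpha)\Lambda/(1+\alpha)^2$. If $k_0\log M\le\alpha\Lambda/4$, Lemma 1 gives $E\nu(H)\ge ne^{\alpha\Lambda/2}$.

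For (a), take $T^2=\Lambda/(16\kappa)$. Write $X=X'+\kappa^{-1/2}G$, where $G$ is standard Gaussian and independent of $X'$, and the rows of $X'$ have covariance $\Sigma-I/\kappa$. Condition on an $X'$ with $\|X'\|_{\rm op}^2\le Cd$, an event of probability tending to one. The columns of $X$ are then independent.

Let $\Pi$ be the projection onto the span of the $v_r$. Since $\sum_i\|\Pi X_i'\|^2\le Ck_0d$, at least $d/4$ noise variables satisfy $\|\Pi X_i'\|^2\le Ck_0$. Membership in $H$ depends only on $\Pi x$. So (G2) and Lemma 1 with $\alpha=1$ give

$$E\nu(H)\ge(d/4)\,e^{-Ck_0}\,\bar\Phi(\sqrt\Lambda/2)^2\ge ne^{\Lambda/2}.$$

In both cases $E\nu(H)\ge4K$, where $K=nd^{c'}$ for some $c'>0$.

*Step 3: uniformity.* We use the double-sample argument of Vapnik and Chervonenkis. Let $\nu'$ be the count for an independent copy of the noise columns. For each $H$, Chebyshev's inequality gives $P\{\nu'(H)\ge3K\}\ge1/2$. Therefore

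$$P\{\exists H:\nu(H)\le K\}\le2P\{\exists H:\nu'-\nu\ge(\nu+\nu')/2,\ \nu+\nu'\ge3K\}.$$

Each $H$ is built from at most $2k_0$ half-spaces. The class therefore has at most $(2d+1)^{2k_0(n+1)}$ traces on the double sample. Swap each column with its copy at random. For a fixed trace, Hoeffding's inequality bounds the last event by $e^{-3K/8}$.

Since $k_0n\log d=o(K)$, with probability tending to one every set (S.2) contains more than $(k_0+1)n$ noise columns.

*Step 4: conclusion.* Take any run of a procedure, and let $\Pi$ project onto the span of its vectors $v_1,\dots,v_k$. Suppose $j\in S$ and $\|\Pi X_j\|\le T$.

Apply Step 3 with $z=\Pi X_j$. More than $(k+1)n$ noise variables satisfy the premise of (S.1) at every stage, and more than $n$ of them are never shortlisted. By induction on $t$, (S.1) shows that these variables have $|b_i^{(t)}|\ge|b_j^{(t)}|$, and hence that $j$ is not shortlisted at stage $t$.

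Finally, $\sum_{j\in S}\|\Pi X_j\|^2\le k\|X_S\|_{\rm op}^2$. So at most $k\|X_S\|_{\rm op}^2/T^2$ variables of $S$ are ever shortlisted. Both parts follow from (G1), with $\alpha$ small in (b). □

### The DCA with independent predictors

*Proof of Theorem 2.* In case (a) put $\mu=(2\pi)^{-1/2}$, the mean of $\rho_\tau$ at a standard normal variable. In case (b) put $\mu=1$ and $L(\delta)=n^{-1/2}\|\epsilon-X\delta\|$.

Let $m=\mu^2/\lambda^2$. Then $m\to\infty$ and $m\ge(1+\eta)(s/k+N)$. Choose $\alpha\in(0,1/2)$, depending only on $\eta$, so that $h=s/k+10\alpha m$ satisfies

$$h+(1+2\alpha)^2N<(1-\alpha)m.\tag{S.3}$$

By changing signs, assume $\beta_j>0$ on $S$. We first run the algorithm on the variables in $S$ alone, as in the witness construction of Wainwright (2009).

*Step 1: the loss is nearly a cone.* Let $\vartheta=\alpha^4\mu/7$. There is $C_1$ such that, with probability tending to one,

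$$\big|L(\delta)-L(0)-\mu\|\delta\|\big|\le\vartheta\|\delta\|+C_1\qquad\text{for all }\delta\in\mathbb R^S.\tag{S.4}$$

In case (b), this follows from (G1) and the law of large numbers for $\|\epsilon\|^2/n$.

In case (a), contraction gives

$$E\sup_{\|\delta\|=1}\Big|n^{-1}\sum_i\rho_\tau(-x_i^T\delta)-\mu\Big|\le4\sqrt{s/n}\to0.$$

Also $|\rho_\tau(\epsilon-w)-\rho_\tau(\epsilon)-\rho_\tau(-w)|\le2\min(|\epsilon|,|w|)$. The sample average of this bound is at most $2T+2\sqrt{\hat\pi_T}\,\|X\delta\|/\sqrt n$, where $\hat\pi_T$ is the fraction of errors with $|\epsilon_i|>T$. A large fixed $T$ gives (S.4).

Set $r_0=\max(C_1/\vartheta,a\mu/\alpha)$ and $C_0=r_0+1$. By (S.4), every oracle estimator is within $r_0$ of $\beta$.

If $r=\|\delta\|>r_0$ and $g\in\partial L(\delta)$, then (S.4) and convexity give $\|g\|\le\mu+\vartheta$ and $g^T\delta\ge(\mu-2\vartheta)r$. Hence

$$e=g-\mu\delta/r\quad\text{satisfies}\quad\|e\|^2\le7\mu\vartheta=\alpha^4\mu^2.\tag{S.5}$$

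*Step 2: one iteration.* Give variable $j$ the cost

$$c_j^{(t)}=\begin{cases}0,&u_j^{(t)}=\lambda,\\1,&0\le u_j^{(t)}<\lambda,\\4,&u_j^{(t)}<0.\end{cases}$$

Let $W_t=\{j:u_j^{(t)}<0\}$. Let $l_t$ be the largest $l\le s$ with $\sum_{j\le l}c_j^{(t)}\le h$.

Write $b=b^{(t+1)}$ and $\delta=b-\beta$. Suppose $r=\|\delta\|>r_0$, and put $\theta=\lambda r/\mu$. By optimality, some $g\in\partial L(\delta)$ has $g_j\in u_j^{(t)}-\lambda\,\partial|b_j|$. Thus

$$g_j\ge-\lambda\sqrt{c_j^{(t)}},\qquad b_j>0\Rightarrow g_j\le0,\qquad b_j<0\Rightarrow g_j=u_j^{(t)}+\lambda\ge0.\tag{S.6}$$

If $g_j\delta_j\le0$, then $\mu|\delta_j|/r\le|e_j|$. Otherwise (S.6) forces $0\le b_j<\beta_j$ and $g_j<0$. In either case,

$$\mu|\delta_j|/r\le|e_j|+\lambda\min\Big(\sqrt{c_j^{(t)}},\ \beta_j/\theta\Big).$$

Taking Euclidean norms and using (S.5), we get

$$(1-\alpha)m\le\sum_{j\in S}\min\big(c_j^{(t)},\beta_j^2/\theta^2\big).$$

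By (3.2), the variables with $\beta_j<(1+2\alpha)\theta$ contribute at most $(1+2\alpha)^2N$. By (S.3), the others have total cost greater than $h$. Hence

$$l_t<s,\qquad\beta_j\ge(1+2\alpha)\theta\quad\text{for }j\le l_t.\tag{S.7}$$

Let $D_t=\{j:|e_j|\ge\alpha\lambda\}$. Then $|D_t|\le\alpha m$ by (S.5). For $j\notin D_t$ we have $\delta_j>\theta(g_j/\lambda-\alpha)$, so (S.6) and (S.7) give three conclusions.

- If $j\notin W_t$, then $b_j\ge0$. Otherwise $g_j\ge\lambda$ and $\delta_j>0$, a contradiction.
- If $j\le l_t$, then $b_j\ge0$. Otherwise $g_j\ge0$ and $\delta_j>-\alpha\theta>-\beta_j$, a contradiction.
- If $j\le l_t$ and $j\notin W_t$, then $b_j>\alpha\theta\ge a\lambda$, so $c_j^{(t+1)}=0$.

Therefore

$$W_{t+1}\setminus W_t\subset D_t,\qquad W_{t+1}\cap S_{l_t}\subset D_t,\qquad\sum_{j\le l_t}c_j^{(t+1)}\le|W_t\cap S_{l_t}|+4\alpha m.\tag{S.8}$$

The last quantity is at most $h/4+4\alpha m\le h$, so $l_{t+1}\ge l_t$.

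*Step 3: counting iterations.* Suppose $b^{(1)},\dots,b^{(k)}$ are all farther than $r_0$ from $\beta$. Put $l_{-1}=w_{-1}=0$ and $w_t=|W_t\cap(l_{t-1},l_t]|$.

These intervals are disjoint and $W_0=\emptyset$. So (S.8) gives $\sum_{t<k}w_t\le k\alpha m$ and $|W_t\cap S_{l_t}|\le w_t+\alpha m$. For $0\le t<k$, the maximality of $l_t<s$ then yields

$$h-4<\sum_{j\le l_t}c_j^{(t)}\le(w_{t-1}+5\alpha m)+(l_t-l_{t-1})+3w_t.$$

Summing gives $h<s/k+9\alpha m+4$, which is false for large $m$.

So some $b^{(t)}$ with $t\le k$ is within $r_0$ of $\beta$. Its entries are at least $1\ge a\lambda$, and hence $u_j^{(t)}=\lambda$ on $S$. The next penalty is nonnegative and vanishes at every oracle estimator. The next solution set is therefore the set of oracle estimators, and the program no longer changes. In particular, $b^{(k)}$ has support $S$.

*Step 4: restoring the noise variables.* At each of the first $k+1$ restricted iterations, write the optimal subgradient as $g=-X_S^Tv/n$. Here $v$ is a function of $(X_S,\epsilon)$, with $\|v\|\le\bar\tau\sqrt n$ in (a) and $\|v\|\le\sqrt n$ in (b).

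For $j\notin S$, independence gives $P(|X_j^Tv|\ge n\lambda)\le2d^{-(1+\eta)^2}$. Since $k\le\log d$, with probability tending to one none of these events occurs. The subgradient inequality then shows that the full and restricted programs have the same solution set. By induction and the tie-breaking rule, the two runs coincide. □

*Proof of Corollary 1.* Note that $s=o(n^*)$ and $\log(d/n)\sim\log d$. For the first claim, Theorem 1(b) with a small enough slack bounds the number of shortlisted relevant variables by a quantity below $s$.

For the other claims, $N\ge1$ gives $s/k\to\infty$, so $\log d=o(n^*)$. Now apply Theorem 2 with a smaller $\eta$. □

### The rescaled DCA

Assume the hypotheses of Theorem 3, so that in particular $\log d\le n$. Let $q(r)$ be the $\lceil\zeta n\rceil$-th largest of $|r_1|,\dots,|r_n|$.

**Lemma 2.** *There is $c_1>0$ such that, with probability at least $1-Ce^{-cn}$,*

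$$n^{-1/2}\|X\delta\|\le C\|\delta\|+C\omega\|\delta_{S^c}\|_1\quad\text{for all }\delta,\tag{S.9}$$

*and every $\delta$ with $\omega\|\delta_{S^c}\|_1\le c_1\|\delta\|$ satisfies*

$$c(1+\|\delta\|)\le q(\epsilon-X\delta)\le C(1+\|\delta\|),\qquad L(\delta)-L(0)\ge c\|\delta\|-C.\tag{S.10}$$

*The same holds for a standard Gaussian design with at most $s+1$ columns, with $S^c$ empty. The constants are also uniform over replacements of $\epsilon_i$ by $\chi(\epsilon_i)$, where $|x|\le|\chi(x)|\le2|x|$.*

*Proof of Lemma 2.* Put $h_0=\lceil\omega^{-2}\rceil=o(n)$ and $n_1=n-\lceil\zeta n\rceil+1$. Since $P(\epsilon_1=0)=0$, a binomial tail bound shows that, outside an event of probability $e^{-cn}$, $\|\epsilon_I\|\ge c\sqrt n$ for every row set $I$ of size $n_1$.

Fix $I$ and a set $J\subset S^c$ with $|J|\le h_0$. By rotation invariance, replacing $\epsilon_I$ by $\|\epsilon_I\|g/\|g\|$, with $g$ an independent standard Gaussian vector, does not change the law of the process $\|\epsilon_I-X_I\delta\|$.

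Apply (G1) to $g$ together with the whitened columns in $S\cup J$. The rows outnumber the columns by at least $(\eta-\zeta)n/2$. So, except with probability $Ce^{-4n}$, every $\delta$ supported in $S\cup J$ satisfies

$$\|X\delta\|\le C\sqrt n\|\delta\|,\qquad\|(\epsilon-X\delta)_I\|\ge c\sqrt n(1+\|\delta\|).$$

There are at most $2^ne^{2n}$ pairs $(I,J)$ with $J$ of maximal size, so these bounds hold for all pairs.

For general $\delta$, split $S^c$ into blocks of size $h_0$ in decreasing order of $|\delta_j|$. The Euclidean norms of the blocks after the first sum to at most $\omega\|\delta_{S^c}\|_1$. This proves (S.9). For small $c_1$, it also extends the lower bound above to the stated cone. Taking $I$ to index the $n_1$ smallest absolute residuals gives the lower bound on $q$.

Choose a large fixed $T$. Outside an event of probability $e^{-cn}$, the fraction $\hat\pi_T$ of errors with $|\epsilon_i|>T$ is below any prescribed constant, in particular below $\zeta/4$. Markov's inequality and (S.9) give the upper bound on $q$. Finally,

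$$L(\delta)-L(0)\ge\tfrac\zeta2(1-\bar\tau)\,q(\epsilon-X\delta)-T-\sqrt{\hat\pi_T}\,n^{-1/2}\|X\delta\|,$$

which proves the last inequality. The errors entered only through bounds on $P(|\epsilon_1|\le c)$ and $P(|\epsilon_1|>T)$, so the final assertions follow by the same proof. □

**Lemma 3.** *Let $Z$ be an $n\times m$ standard Gaussian matrix independent of $\epsilon$, with $1\le m\le s+1$. Let $e_i=\chi(\epsilon_i)$ be as in Lemma 2. Let $\hat b$ be the minimizer of least norm of $\sum_i\rho_\tau(e_i-z_i^Tb)$. Then*

$$P(|\hat b_m|\ge\theta)\le Ce^{-cn\theta^2},\qquad0<\theta\le1.$$

*Proof of Lemma 3.* We first show that, for $0<x\le1$ and a constant $C_2\ge1$,

$$P\{\|\hat b\|>C_2(\sqrt{m/n}+x)\}\le Ce^{-cnx^2}.\tag{S.11}$$

Let $R=K(\sqrt{m/n}+x)$, with $K$ a large constant. If $R\ge1$, use (S.10), which gives $\|\hat b\|\le C$.

If $R<1$, let $Z_0$ be standard normal and put

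$$\phi(e)=E\rho_\tau(e-RZ_0)-\rho_\tau(e)=E(RZ_0-|e|)_+\in[0,R].$$

Condition (i) gives $P(|e_1|\le R)\ge cR$, so $E\phi(e_1)\ge cR^2$. By Hoeffding's inequality, $n^{-1}\sum_i\phi(e_i)\ge cR^2-Rx$ except with probability $e^{-2nx^2}$.

Given $e$, consider the largest deviation of $n^{-1}\sum_i\{\rho_\tau(e_i-z_i^Tb)-\rho_\tau(e_i)\}$ from $n^{-1}\sum_i\phi(e_i)$ over $\|b\|=R$. Its mean is at most $4R\sqrt{m/n}$, and it is $R/\sqrt n$-Lipschitz in $Z$. So, except with probability $2e^{-nx^2/2}$ in all, the loss on this sphere exceeds the loss at zero. Convexity gives (S.11).

Take $x=\theta/(2C_2)$. Outside the event in (S.11), $|\hat b_m|\ge\theta$ forces $\|\hat b\|\le2C_2\sqrt{m/n}$. The law of $\hat b$ is rotation invariant, and a uniform unit vector $U\in\mathbb R^m$ has $P(|U_m|\ge w)\le2e^{-mw^2/2}$. The lemma follows. □

The next lemma converts this bound on a minimizer into a lower bound on the profiled loss. We shift one column in the direction of the errors and adjust the errors to compensate.

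**Lemma 4.** *Let $(Z,g)$ be an $n\times(m+1)$ standard Gaussian matrix independent of $\epsilon$, with $0\le m\le s$. Define*

$$F(x)=\min_b\frac1n\sum_i\rho_\tau(\epsilon_i-z_i^Tb-xg_i).$$

*There is $c_2>0$ such that, for each $0<\gamma\le c_2$, with probability at least $1-Ce^{-n\gamma^2}$,*

$$F(x)-F(0)\ge\gamma x-C\gamma^2\qquad\text{for all }x\ge0.$$

*Proof of Lemma 4.* By duality,

$$F(x)=\max_{v\in\mathcal K}v^T(\epsilon-xg)/n,\qquad\mathcal K=\{v\in[\tau-1,\tau]^n:Z^Tv=0\}.$$

If $v$ is optimal at $x$, then $-v^Tg/n\in\partial F(x)$. Let $\xi_i$ be $\epsilon_i$ clipped to $[-T,T]$.

*Step 1.* We claim that there are constants $T,c_3,\theta_0$ such that, on the event of Lemma 2 for $(Z,g)$,

$$v^T\xi\ge c_3n\quad\text{for every }v\text{ optimal at any }\theta\in[0,\theta_0].\tag{S.12}$$

Let $b$ be optimal at $\theta\le1$, and put $w=Zb+\theta g$. Comparison with $b=0$ and Lemma 2 give $\|b\|\le C$, $\|w\|^2\le Cn$ and $q(\epsilon-w)\ge c$. Also $v_i\in\partial\rho_\tau(\epsilon_i-w_i)$, and

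$$v^T\xi=\sum_iv_i(\xi_i-w_i)+\theta v^Tg.$$

A term with $|\epsilon_i|\le T$ equals $\rho_\tau(\epsilon_i-w_i)$. For large $T$, at least $\zeta n/2$ of these terms exceed a constant that does not depend on $T$. A term with $|\epsilon_i|>T\ge|w_i|$ is nonnegative. Every other term is at least $-2w_i^2/T$. Thus $v^T\xi/n\ge c-C/T-C\theta$, which proves (S.12).

*Step 2.* Put $\nu=\gamma/c_3$ and $\theta=K\gamma$, with $K$ a large constant. Take $c_2$ small enough that $\theta\le\theta_0$ and $\theta\nu\le1$. Define

$$e=\epsilon+\theta\nu\xi,\qquad\tilde g=g+\nu\xi,\qquad\text{so that}\qquad e-\theta\tilde g=\epsilon-\theta g.$$

Let $\hat\theta$ be the last coordinate of the least-norm quantile regression of $e$ on $(Z,\tilde g)$. Apply (G2) given $(\epsilon,Z)$, then Jensen's inequality and Lemma 3. For large $K$,

$$P(\hat\theta\ge\theta)\le e^{n\nu^2T^2/2}\,(Ce^{-cn\theta^2})^{1/2}\le Ce^{-n\gamma^2}.$$

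Suppose $\hat\theta<\theta$. The convex function $x\mapsto\max_{v\in\mathcal K}v^T(e-x\tilde g)$ is minimized at $\hat\theta$, so its subgradients at $\theta$ are nonnegative. Any $v$ optimal for $F(\theta)$ is also optimal for this function at $\theta$. Hence $-v^T\tilde g\ge0$, and (S.12) gives

$$-v^Tg/n\ge\nu\,v^T\xi/n\ge\gamma.$$

So $F(x)\ge F(\theta)+\gamma(x-\theta)$ for $x\ge\theta$.

*Step 3.* Choose $v_0$ optimal at zero as a function of $(Z,\epsilon)$. Then $v_0^Tg/n\le2\gamma$ except with probability $e^{-2n\gamma^2}$, and so $F(x)\ge F(0)-2\gamma x$ for $x\ge0$. Together with Step 2, this gives $F(x)-F(0)\ge\gamma x-3\gamma\theta$ for all $x\ge0$. For small $c_2$, the failure probability in Lemma 2 is also at most $Ce^{-n\gamma^2}$. □

**Lemma 5 (Curvature at the oracle).** *There is $c_4\in(0,1)$ such that the following holds with probability at least $1-C/d$. For all integers $1\le h\le c_4\omega^{-2}$, all sets $J$ with $|J|\le h$, and all $\delta\in\mathbb R^d$,*

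$$L(\delta)-L^o\ge\omega\sqrt h\,\|\delta_J\|-C\omega^2h-C\omega\|\delta_{(S\cup J)^c}\|_1.\tag{S.13}$$

*Proof of Lemma 5.* Fix $h$ and $J$, and put $U=S\setminus J$ and $V=U^c$. Gaussian regression gives $X_V=X_U\Gamma+W\Omega^{1/2}$. Here $W$ is standard Gaussian and independent of $(X_U,\epsilon)$, and the eigenvalues of $\Omega$ lie in $[1/\kappa,\kappa]$.

Define $F$ and $\mathcal K$ as in Lemma 4, with $Z$ the whitened version of $X_U$. Since $U\subset S$, we have $F(0)\ge L^o$. With $x=\Omega^{1/2}\delta_V$,

$$L(\delta)-L^o\ge\max_{v\in\mathcal K}v^T(\epsilon-Wx)/n-F(0).$$

Apply (G3) given $(Z,\epsilon)$, on increasing balls in $x$, and use $\|v\|\le\sqrt n$. The probability that (S.13) fails for this pair $(h,J)$ is at most twice the probability that, for some $\delta_V$,

$$F(\|x\|)-F(0)-n^{-1/2}|z^T\delta_V|\tag{S.14}$$

does not exceed the right side of (S.13). Here $z=\Omega^{1/2}g'$.

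The distance from $z$ to the cube of half-width $\sqrt{2\kappa\log d}$ has mean at most $\sqrt\kappa$ and is $\sqrt\kappa$-Lipschitz in $g'$. It is therefore at most $C\sqrt{h\log d}$, except with probability $d^{-4h}$. In that case

$$n^{-1/2}|z^T\delta_V|\le C\omega\|\delta_{V\setminus J}\|_1+C\omega\sqrt h\,\|\delta_V\|.$$

Apply Lemma 4 with $\gamma=K\omega\sqrt h$, where $K\ge2$ is large and $c_4$ is small enough that $\gamma\le c_2$. Note that $\|x\|\ge\|\delta_V\|/\sqrt\kappa$ and $V\setminus J=(S\cup J)^c$. So, for a suitable $C$ in (S.13), the quantity (S.14) exceeds its right side for all $\delta_V$, except with probability $Cd^{-4h}$. Sum over the at most $d^{2h}$ sets $J$, and then over $h$. □

*Proof of Theorem 3.* We choose $A_0$ first and $C_A$ second. By (3.5), $\lambda^2N\le A^2/C_A$ can be made as small as we wish.

Let $v^o$ be a dual solution of the oracle problem, chosen as a function of $(X_S,\epsilon)$. Since $X_S^Tv^o=0$, each $X_j^Tv^o$ is conditionally centered normal with variance at most $\kappa n$. So for $A^2\ge4\kappa$, with probability at least $1-2/d$,

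$$\max_{j\notin S}|X_j^Tv^o|<n\lambda.\tag{S.15}$$

We work on this event and those of Lemmas 2 and 5.

Define the sets of wrongly treated variables,

$$E_t=\{j\in S:u_j^{(t)}\ne\lambda\operatorname{sign}\beta_j\},\qquad B_t=\{j\notin S:u_j^{(t)}\ne0\}.$$

Each penalty term in (2.1) is nonnegative and $2\lambda$-Lipschitz. For $j\in S\setminus E_t$, it vanishes when $b_j$ has the sign of $\beta_j$. Outside $S\cup B_t$, it equals $\lambda|b_j|$. Below, $\delta=b^{(t+1)}-\beta$.

*Step 1: noise variables do not accumulate.* Suppose $\omega^2|B_t|\le c_1^2/4$, as is true at $t=0$. Let $D=(S\cup B_t)^c$. Setting $b^{(t+1)}$ to zero on $D$ cannot lower the objective. So (S.9) gives

$$\lambda\|\delta_D\|_1\le n^{-1/2}\|X_D\delta_D\|\le C\|\delta\|+C\omega\|\delta_D\|_1.$$

For large $A_0$, it follows that $\omega\|\delta_D\|_1\le c_1\|\delta\|/2$. By Cauchy–Schwarz the same bound holds on $B_t$. Hence (S.10) applies, and

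$$c(1+\|\delta\|)\le\hat\sigma_{t+1}\le C(1+\|\delta\|).\tag{S.16}$$

Membership in $B_{t+1}$ requires $|\delta_j|>\lambda\hat\sigma_{t+1}$, so

$$\omega^2|B_{t+1}|\le C/A^2.\tag{S.17}$$

For large $A_0$ this closes the induction. Thus (S.10), (S.16) and (S.17) hold at every iteration.

*Step 2: each program gains order $n/\log d$ variables.* Suppose $\lambda^2|E_t\cap S_l|\le c_5^2$, where $1\le l\le s$ and $c_5$ is small. Compare $b^{(t+1)}$ with $\beta$ restricted to $S_l$. By (S.9) and (S.10),

$$c\|\delta\|-C\le L(\delta)-L(0)\le C\|\beta_{S\setminus S_l}\|+2c_5\|\delta\|.$$

Hence $1+\|\delta\|\le C\sqrt N|\beta_l|$. By (S.16) and the smallness of $\lambda^2N$, we get $a\lambda\hat\sigma_{t+1}\le|\beta_l|/2$. Therefore

$$j\in E_{t+1}\cap S_l\ \Longrightarrow\ |\delta_j|>|\beta_l|/2,\qquad\text{and so}\qquad|E_{t+1}\cap S_l|\le CN.\tag{S.18}$$

Let $m=\lfloor c_5^2/(2\lambda^2)\rfloor$, which exceeds $CN$ for large $C_A$. By induction, $|E_t\cap S_l|\le2m$ for $l=\min\{(t+1)m,s\}$. Put $t_1=\lceil s/m\rceil$. Then (S.18) holds with $l=s$ whenever $t+1\ge t_1$.

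*Step 3: the remaining mistakes are halved.* Let $\beta+\delta^o$ be any oracle estimator. Lemma 5 with $h=1$ gives $\|\delta^o\|_\infty\le C\omega$. Since $|\beta_s|\ge N^{-1/2}$, every oracle estimator has support $S$ and the signs of $\beta$.

Suppose $t\ge t_1$ and

$$A^2|E_t|+|B_t|<h\tag{S.19}$$

for an integer $1\le h\le h_1=\lfloor c_4/(16\omega^2)\rfloor$. By (S.17) and (S.18), this holds at $t=t_1$ with $h=h_1$.

For any set $D$ with $|D|\le h$, let $J=E_t\cup B_t\cup D$. Comparing $b^{(t+1)}$ with the oracle gives

$$\begin{aligned}L(\delta)-L^o&\le2\lambda\|(\delta-\delta^o)_{E_t}\|_1-\lambda\|\delta_{(S\cup J)^c}\|_1\\&\le2\omega\sqrt h\,\|\delta_J\|+C\omega^2h-\lambda\|\delta_{(S\cup J)^c}\|_1.\end{aligned}$$

Combine this with Lemma 5, applied with $16h$ in place of $h$. For large $A_0$ we obtain $\|\delta_D\|\le C_3\omega\sqrt h$, where $C_3$ does not depend on $A$. Since $D$ was arbitrary,

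$$\#\{j:|\delta_j|\ge x\}\le C_3^2\omega^2h/x^2\qquad\text{for every }x>C_3\omega.$$

Use $x=|\beta_s|/2$ for $E_{t+1}$, by (S.18), and $x=c\lambda$ for $B_{t+1}$, by (S.16). This gives

$$A^2|E_{t+1}|+|B_{t+1}|\le C_3^2h\{4\lambda^2N+(cA)^{-2}\}<h/2.$$

So (S.19) holds at $t+1$ with $\lceil h/2\rceil$ in place of $h$. After at most $\lceil\log_2h_1\rceil\le\log_2n$ iterations it holds with $h=1$. From then on, $E_t=B_t=\emptyset$.

*Step 4: exact termination.* By duality,

$$L(\delta)\ge L^o-n^{-1}\sum_{j\notin S}|X_j^Tv^o||\delta_j|\qquad\text{for all }\delta.$$

When $E_t=B_t=\emptyset$, the penalty is at least $\lambda\|\delta_{S^c}\|_1$ and vanishes at every oracle estimator. By (S.15), the minimizers of (2.1) are exactly the oracle estimators. Finally, $t_1\le C_As\log d/n+1$, which gives the stated number of iterations. □

*Proof of Corollary 2.* The lower bound is Theorem 1(a). The upper bound is Theorem 3, since $\log n=O(s\log d/n)$ and the rescaled DCA is a multi-stage procedure by Section 4.1. □
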